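\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.3cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newenvironment{proof}{\par\noindent\textbf{Proof:} }{\hfill$\Box$\par\medskip}
\newcommand{\RI}{\mathrm{RI}}
\newcommand{\ARI}{\mathrm{ARI}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\one}{\mathbf{1}}

\title{The largest asymptotic improvement over the invariant estimator of the entropy of many exponential distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The entropy of $k$ exponential distributions with a common scale and unknown locations is to be estimated from samples of size $n$. The minimum risk invariant estimator (MRIE) is known to be inadmissible under bowl-shaped losses. We determine how much of its risk can be removed when $k$ is large and the loss is locally quadratic. Suppose the locations have limiting distribution $G$. Among estimators that are nowhere worse than the MRIE, the supremum of the relative improvement that can be guaranteed in the limit is $\gamma I/(n-1+I)$. Here $\gamma\in(1/2,3/5)$ is a universal constant and $I$ is an explicit functional of the gaps in the support of $G$. For each $\varepsilon>0$, one procedure dominates the MRIE for every $k$ and attains a fraction $1-\varepsilon$ of this bound for all $G$ simultaneously. The relative improvement of the known Stein-type estimator tends to zero unless $G$ is concentrated at the origin. The results cover squared error and linex losses, record values, and ordinary and progressive Type-II censoring.
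\end{abstract}

\section{Introduction}

Entropy quantifies the uncertainty in a lifetime. For an exponential law with scale $\sigma$, the Shannon and R\'enyi entropies differ from $\ln\sigma$ by known constants, so their estimation is a scale problem with nuisance locations. Stein \cite{stein} discovered that the best invariant estimator can be inadmissible in such a problem. General methods of improvement are due to Brown \cite{brown68}, Brewster and Zidek \cite{bz} and Kubokawa \cite{kubokawa}. One exponential population was treated by Arnold \cite{arnold}, Zidek \cite{zidek} and Brewster \cite{brewster}, and a common scale by Madi and Tsui \cite{madi}.

For the entropy, Patra, Kayal and Kumar \cite{pkk} studied one population under a general loss. Patra, Bajpai and Misra \cite{pbm}, whose paper is our starting point, proved inadmissibility for $k$ populations. Kourouklis \cite{kourouklis} has since derived improved entropy estimators from improved scale estimators in scale mixture models. These papers exhibit improvements but do not determine the largest possible one. For a normal variance, Rukhin and Ananda \cite{ra} and Rukhin \cite{rukhin} related the size of the improvement in high dimension to the estimation of a positive normal mean. That limit problem appears here too.

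Let $X_{i1},\dots,X_{in}$, $i=1,\dots,k$, be independent samples, with $k,n\ge2$. The $i$-th population is exponential with scale $\sigma>0$ and location $\beta_i/n\in\mathbb R$. Put $X_i=n\min_jX_{ij}$, $S_i=\sum_jX_{ij}-X_i$ and $S=\sum_iS_i$. The statistic $(\boldsymbol X,S)$ is sufficient, and
\begin{equation}\label{model}
X_i=\beta_i+\sigma E_i,\qquad S=\sigma V,\qquad V\sim Gamma(m,1),\qquad m=k(n-1),
\end{equation}
where $V$ and the standard exponential variables $E_i$ are independent. We estimate $\theta=\ln\sigma$ with risk $R(T)=EL(T-\theta)$. Let $V_a$ denote a $Gamma(a,1)$ variable and put $r_a(c)=EL(\ln V_a+c)$. The conditions on the loss are as follows.
\begin{itemize}
\item[(i)] $L$ is locally absolutely continuous, $L(0)=0$, and $tL'(t)>0$ almost everywhere.
\item[(ii)] $|L'(t)|\le C(e^{-bt}+e^{Ct})$ for some $C$ and $0\le b<m$, and $r_m$ attains its minimum.
\item[(iii)] $L$ is three times continuously differentiable near $0$, and $L''(0)>0$.
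\end{itemize}
Condition (iii) is needed only for statements about $k\to\infty$, in which $n$ and $L$ are fixed. We then normalize $L''(0)=2$. In bounds, $c$ and $C$ denote positive constants that may change from line to line. The standard normal variable, density and distribution function are $Z$, $\varphi$ and $\Phi$.

\begin{lemma}\label{mrie}
For $a\ge m$ there is $q_a$ such that $r_a'(c)$ has the sign of $c-q_a$, and $q_a<q_m$ for $a>m$. The MRIE is $T_0=\ln S+q_m$. Under (iii), as $a\to\infty$,
\[
q_a=-\ln a+o(a^{-1/2}),\qquad a\,r_a(q_a)\to1,\qquad a(q_a-q_{a+1})\to1,
\]
and $r_a''(q_a+x/\sqrt a)\to2$ uniformly for bounded $x$.
\end{lemma}
\begin{proof}
The sign of $r_a'(c)$ is that of $\int L'(t)\exp(at-e^{t-c})\,dt$. Increasing $a$ or $c$ multiplies the integrand by a positive, strictly increasing function $u$, and $L'(t)\{u(t)-u(0)\}>0$ almost everywhere. So a nonnegative integral becomes positive. The integral vanishes at $(m,q_m)$. It is negative for very negative $c$, when the contribution of $(-2,-1)$ outweighs that of $(0,\infty)$. This proves the first assertions, since the invariant estimators are $\ln S+c$.

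The variables $\sqrt a\ln(V_a/a)$ and $(V_a-a)/\sqrt a$ converge jointly to $(Z,Z)$, with bounded exponential moments for large $a$. Also $|L'(t)|\le C|t|e^{C|t|}$. Hence, at $c=-\ln a+x/\sqrt a$ and uniformly for bounded $x$,
\[
a\,r_a(c)\to1+x^2,\qquad \sqrt a\,r_a'(c)\to2x,\qquad r_a''(c)=E[L'(\ln V_a+c)(V_a-a)]\to2 .
\]
The formula for $r_a''$ also gives $r_a''=a(r_{a+1}'-r_a')$. Thus $a\,r_{a+1}'(q_a)\to2$, and the mean value theorem yields $a(q_a-q_{a+1})\to1$.
\end{proof}

\begin{example}\label{losses}
For $L(t)=t^2$ we have $q_a=-\psi(a)$, where $\psi$ is the digamma function. For the linex loss $L(t)=e^{\alpha t}-\alpha t-1$, with $\alpha\ne0$ and $\alpha>-m$, we have $q_a=\alpha^{-1}\ln\{\Gamma(a)/\Gamma(a+\alpha)\}$. Both losses satisfy (i)--(iii).
\end{example}

Theorem 2.1 of \cite{pbm} states that $T_0$ is dominated by
\[
T_{\rm St}=\begin{cases}\min\{T_0,\ \ln(S+\sum_iX_i)+q_{m+k}\},&\text{if all }X_i>0,\\ T_0,&\text{otherwise.}\end{cases}
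\]
Our aim is a sharp quantitative form of this theorem. The relative improvement of an estimator is $\RI(T)=1-R(T)/R(T_0)$. We call a sequence $T=(T_k)$ \emph{safe} if $\RI(T_k)\ge0$ for every $k$ and every parameter value.

Let $G$ be a probability distribution on $\mathbb R$. A sequence of parameters $(\beta_{k1},\dots,\beta_{kk},\sigma_k)$ has \emph{type} $(G,\sigma)$ if $\sigma_k\to\sigma>0$, every $\beta_{ki}$ lies in $\supp G$, and the empirical distribution of the $\beta_{ki}$ converges weakly to $G$. For instance, a fixed scale and locations drawn independently from $G$ almost surely give such a sequence. The improvement that $T$ guarantees asymptotically is
\[
\ARI(T;G,\sigma)=\inf\ \liminf_{k\to\infty}\RI(T_k),
\]
where the infimum is over parameter sequences of type $(G,\sigma)$.

Two quantities determine its largest value. First, a standard exponential variable conditioned on $(0,l)$ has mean and variance
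\[
M(l)=1-\frac{l}{e^l-1},\qquad w(l)=1-\Big(\frac{l/2}{\sinh(l/2)}\Big)^2 .
\]
Set $w(0)=0$ and $w(\infty)=1$. A \emph{gap} of $G$ is a connected component of $\mathbb R\setminus\supp G$. Let $\ell_G(x)$ be the length of the gap containing $x$, with $\ell_G=0$ on the support. Let $F_{G,\sigma}$ be the law of $\beta+\sigma E_1$, where $\beta\sim G$ is independent of $E_1$. Define
\begin{equation}\label{info}
I(G,\sigma)=\int w\big(\ell_G(x)/\sigma\big)\,dF_{G,\sigma}(x).
\end{equation}
This vanishes exactly when $\supp G$ is $\mathbb R$ or a half-line $[a,\infty)$. Second, for a measure $\pi$ on $[0,\infty)$ put $p_\pi(y)=\varphi(y)+\int\varphi(y-\nu)\,\pi(d\nu)$, and define
\begin{equation}\label{gamma}
\J(p)=\int_{\mathbb R}\frac{p'^2}{p},\qquad \gamma=\inf\{\J(p_\pi):\pi\text{ finite}\}.
\end{equation}
We prove that $1/2<\gamma<3/5$ and that, for every $(G,\sigma)$,
\begin{equation}\label{main}
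\sup_{T\text{ safe}}\ARI(T;G,\sigma)=\gamma\,\frac{I(G,\sigma)}{n-1+I(G,\sigma)} .
\end{equation}
Moreover, a single safe sequence comes within a factor $1-\varepsilon$ of this value at all $(G,\sigma)$. No invariance is imposed on the competing estimators.

Section \ref{s2} gives explicit dominating estimators and compares them with $T_{\rm St}$. Section \ref{s3} studies $\gamma$. The two halves of (\ref{main}) are proved in Sections \ref{s4} and \ref{s5}. Section \ref{s6} treats other sampling schemes, and Section \ref{s7} concludes.

\section{Inadmissibility of MRIE through thresholds}\label{s2}

We begin with Stein's conditioning argument \cite{stein,zidek,bz}, in the form needed here.

\begin{lemma}\label{st}
Let $U=\sigma(\lambda+V_N)$ be independent of $S$, with $\lambda\ge0$ and $N\ge1$. Then the estimator $\min\{T_0,\ln(S+U)+q_{m+N}\}$ has strictly smaller risk than $T_0$. For $\lambda=0$ the reduction is
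\[
g_{m,N}=E\,r_{m+N}(q_{m+N}+H_+)-r_{m+N}(q_{m+N}),\qquad H=q_m-q_{m+N}-\ln(1+V_N/V).
\]
\end{lemma}
\begin{proof}
Take $\sigma=1$. Given $U/S=z$, the density of $S+U$ is proportional to $v^{m+N-1}e^{-v}\omega(v)$. Here $\omega(v)=(1-v_0/v)^{N-1}\one(v>v_0)$ is nondecreasing, with $v_0=\lambda(1+z)/z$. The derivative in $c$ of the conditional risk of $\ln(S+U)+c$ is a positive multiple of
\[
E[L'(\ln V_{m+N}+c)\,\omega(V_{m+N})]\ \ge\ \omega(e^{-c})\,r_{m+N}'(c).
\]
The left side is positive for $c>q_{m+N}$; when $\omega(e^{-c})=0$ this follows directly from (i). The estimator $T_0$ uses $c=q_m-\ln(1+z)$, which exceeds $q_{m+N}$ with positive probability. Lowering it to $q_{m+N}$ on that event reduces the risk. For $\lambda=0$ we have $\omega=1$, which gives the formula.
\end{proof}

Let $\tau$ be a constant or an order statistic $X_{(j)}$ of $X_1,\dots,X_k$ with $j<k$. Define
\[
T^{[\tau]}=\min\Big\{T_0,\ \ln\Big(S+\sum_i(X_i-\tau)_+\Big)+q_{m+N}\Big\},\qquad N=\#\{i:X_i>\tau\}.
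\]
For squared error and linex losses, Example \ref{losses} puts this estimator in closed form.

\begin{theorem}\label{thr}
\begin{itemize}
\item[(1)] $R(T^{[\tau]})<R(T_0)$ at every parameter value. Also $R(T^{[0]})\le R(T_{\rm St})$, with strict inequality if some $\beta_i<0$.
\item[(2)] Suppose $\bar b=\sup\supp G<\infty$ and $0<p<F_{G,\sigma}((\bar b,\infty))$. If $\tau=X_{(k-N)}$ with $N/k\to p$, then $\ARI(T^{[\tau]};G,\sigma)\ge\frac12\,p/(n-1+p)$.
\item[(3)] If $G$ is not the point mass $\delta_0$, then $\RI(T_{\rm St})\to0$ along every sequence of type $(G,\sigma)$.
\end{itemize}
\end{theorem}
\begin{proof}
\textbf{(1)} Condition on the set $\{i:X_i>\tau\}$ and on the remaining $X_i$. This fixes $\tau$ and $N$. By lack of memory, the positive excesses $X_i-\tau$ are independent and distributed as $(\beta_i-\tau)_++\sigma E_i$. Lemma \ref{st} applies whenever $N\ge1$. For $\tau=0$, the estimator $T_{\rm St}$ takes this conditional gain only when $N=k$.

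\textbf{(2)} The same conditioning gives
\begin{equation}\label{null}
R(T_0)-R(T^{[\tau]})\ge g_{m,N}\,P(\tau\ge\max_i\beta_i).
\end{equation}
The probability tends to one by the law of large numbers. By Lemma \ref{mrie}, $\sqrt m\,H$ tends in law to $N(0,p/(n-1+p))$. That lemma and Fatou's lemma give $\liminf m\,g_{m,N}\ge\frac12p/(n-1+p)$.

\textbf{(3)} The variables $mL(T_0-\theta)$ are uniformly integrable for large $k$, so it suffices to show that $P(T_{\rm St}\ne T_0)\to0$. If $G$ charges $(-\infty,0)$, the probability that all $X_i$ are positive tends to zero. Otherwise the $\beta_i$ are nonnegative and their mean stays away from zero. Then $\ln(S+\sum X_i)+q_{m+k}-\theta$ exceeds a positive constant with probability tending to one, whereas $T_0-\theta\to0$ in probability.
\end{proof}

The next estimator gains little, but its gain has a lower bound over the whole parameter space. We shall use it to absorb approximation errors. Choose a pair $i\ne j$ uniformly at random, and put
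\[
T^{\rm pair}=\min\{T_0,\ \ln(S+|X_i-X_j|)+q_{m+1}\}.
\]

\begin{lemma}\label{pair}
$R(T^{\rm pair})<R(T_0)$ everywhere. Put $d=\min_{i\ne j}|\beta_i-\beta_j|/\sigma$. Under (iii) there is $c>0$ such that $R(T_0)-R(T^{\rm pair})\ge c\,k^{-4}e^{-d}$ for all large $k$ and all parameter values.
\end{lemma}
\begin{proof}
Apply the argument for (\ref{null}) to $X_i,X_j$ alone, with $\tau=\min(X_i,X_j)$. The reduction for this pair is at least $g_{m,1}e^{-|\beta_i-\beta_j|/\sigma}$. A closest pair is chosen with probability at least $k^{-2}$. Since $m\ln(1+V_1/V)$ is standard exponential, Lemma \ref{mrie} gives $m^2g_{m,1}\to E(1-V_1)_+^2>0$.
\end{proof}

\begin{remark}\rm
Theorem 3.3 of \cite{pbm} also asserts dominance for a smooth estimator. We do not use it as a benchmark, because that assertion fails for $k=2$ and squared error loss. Take $\beta_1=\beta_2=0$ and $\sigma=1$. For $z_1,z_2>0$ let $P(z)$ be the probability of $\{X_1\le z_1S,\ X_2\le z_2S\}$, and let $u(z)$ be the conditional mean of $T_0$ given this event. The smooth estimator is $T_0-u(\boldsymbol X/S)$. With subscripts denoting partial derivatives, its excess risk is
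\[
\iint\{u^2P_{12}-2u(uP)_{12}\}=\iint\{2Pu_1u_2-(u^2P)_{12}\}=2\iint Pu_1u_2 .
\]
The boundary terms vanish because $u$ is bounded, $P$ vanishes on the axes, and $u\to0$ at $(\infty,\infty)$. Each $u_i$ is the conditional covariance of $\ln V$ with the decreasing function $V/(e^{Vz_i}-1)$, and so is negative. The excess risk is therefore positive.
\end{remark}

\section{A positive normal mean problem}\label{s3}

For $A>0$, let $\mathcal Z_A$ consist of the functions $\zeta$ that vanish on $[A,\infty)$ and whose restrictions to $(-\infty,A]$ are continuously differentiable, with $\zeta$ and $\zeta'$ bounded. Put $Q\zeta=\zeta^2+2\zeta'$. If $Y\sim N(\nu,1)$, the quadratic risk of $Y+\zeta(Y)$ is $1+EQ\zeta(Z+\nu)$. Call $\zeta\in\mathcal Z_A$ \emph{feasible} if
\[
EQ\zeta(Z+\nu)<0\ \text{ for all }\nu\ge0,\qquad\text{and}\qquad\zeta'(A-)<0 .
\]
Its gain at the origin is $\gamma(\zeta)=-EQ\zeta(Z)$. The link between such problems and minimum Fisher information is classical \cite{bickel,bc,johnstone}. We need a version with a finite cut-off $A$ and strict inequalities.

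\begin{lemma}\label{dual}
The supremum of $\gamma(\zeta)$ over all $A$ and all feasible $\zeta\in\mathcal Z_A$ equals $\gamma$. Moreover, $1/2<\gamma<3/5$.
\end{lemma}
\begin{proof}
\textbf{Step 1.} We show that $\gamma\le\J(p)$ whenever $p=p_\pi\le C(1+|y|)$, even if $\pi$ is infinite. For $t>0$ the measure $\pi_t(d\nu)=e^{-t\nu}\pi(d\nu)$ is finite, and $p_{\pi_t}(y)=p(y-t)e^{-ty+t^2/2}$. Integration by parts gives
\[
\J(p_{\pi_t})=e^{-t^2/2}\int\Big(\frac{p'}p-t\Big)^2pe^{-ty}\,dy=e^{-t^2/2}\int\Big(\frac{p'^2}p-t^2p\Big)e^{-ty}\,dy\le\int\frac{p'^2}pe^{-ty}\,dy .
\]
For $y<0$, the Cauchy--Schwarz inequality gives $p'^2/p\le C(1+y^2)\varphi(y)$. So the last integral tends to $\J(p)$ as $t\downarrow0$.

\textbf{Step 2.} Let $\gamma_A$ be the supremum for fixed $A$. For feasible $\zeta$ and finite $\pi$,
\[
\gamma(\zeta)\le-\int p_\pi Q\zeta=\int(2\zeta p_\pi'-\zeta^2p_\pi)\le\J(p_\pi).
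\]
Thus $\gamma_A\le\gamma\le\J(\varphi)=1$.

Put $\Psi_\zeta(\nu)=E[Q\zeta(Z+\nu)\mid Z+\nu<A]$ and $\Psi_\zeta(\infty)=2\zeta'(A-)$. Then $\Psi_\zeta\in C[0,\infty]$, it is pointwise convex in $\zeta$, and feasibility means $\Psi_\zeta<0$. By compactness of $[0,\infty]$, the function $\lambda\arctan((A-y)_+)$ is feasible for small $\lambda>0$. The set
\[
\{(x,f):\ x<\gamma(\zeta)\text{ and }f>\Psi_\zeta\text{ for some }\zeta\in\mathcal Z_A\}\subset\mathbb R\times C[0,\infty]
\]
is open and convex. It omits $(\gamma_A,0)$ and contains a point $(x,0)$. By separation and the Riesz representation theorem, there is a finite nonnegative measure $\Lambda$ on $[0,\infty]$ such that
\begin{equation}\label{lag}
\gamma(\zeta)-\int\Psi_\zeta\,d\Lambda\le\gamma_A\qquad\text{for all }\zeta\in\mathcal Z_A .
\end{equation}
Let $\pi_A(d\nu)=\Lambda(d\nu)/\Phi(A-\nu)$ on $[0,\infty)$, and write $p_A=p_{\pi_A}$. This function is integrable on $(-\infty,A)$. It is smooth there because $p_A/\varphi$ is a Laplace transform. In (\ref{lag}) take $\zeta=\chi p_A'/p_A$, where $\chi$ is smooth, has compact support in $(-\infty,A)$, and increases to one. We obtain
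\[
\int_{-\infty}^Ap_A'^2/p_A\le\gamma_A\le1 .
\]

\textbf{Step 3.} Since $p_A'/p_A\ge-y$, we have $p_A(y)\le\int_{-2}^{-1}p_A\le1$ for $y\le-2$. The Cauchy--Schwarz inequality then gives $\sqrt{p_A(y)}\le1+\frac12\sqrt{y+2}$ for $-2\le y<A$. In particular, $\int e^{y\nu-\nu^2/2}\pi_A(d\nu)$ stays bounded as $A\to\infty$, for every fixed $y$. Along a subsequence, therefore, $\pi_A$ converges vaguely to some $\pi$, and $p_A,p_A'$ converge pointwise to $p=p_\pi$ and $p'$. Step 1 and Fatou's lemma give
\[
\gamma\le\J(p)\le\sup_A\gamma_A\le\gamma .
\]

\textbf{Step 4.} The function $p$ is analytic and nonconstant, with $p\ge\varphi$ and $p'/p\ge-y$. Hence $\gamma=\J(p)>\int_{-\infty}^0y^2\varphi=1/2$. For the upper bound, apply Step 1 to $p(y)=\varphi(y)+c\,\Phi(y-a)$ with $a=5/4$ and $c=2/5$. With $z=a/\sqrt2$,
\begin{align*}
\int_{-\infty}^0\frac{p'^2}{\varphi}&=\tfrac12+2c\{\varphi(a)-a\Phi(-a)\}+c^2e^{a^2}\Phi(-2a)=0.545\ldots,\\
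\int_0^\infty p'^2&=\frac1{2\sqrt\pi}\Big[\tfrac14-\sqrt2\,c\,e^{-a^2/4}\{\varphi(z)+z\Phi(z)\}+c^2\Phi(2z)\Big]=0.007\ldots.
\end{align*}
On $[0,\infty)$ we have $p\ge\min\{\varphi(a)+c\Phi(-a),\,c/2\}=1/5$. So $\gamma<0.55+5(0.01)=3/5$.
\end{proof}

\section{Upper bound for the risk improvement}\label{s4}

We use the method of least favourable submodels \cite[Chapter 25]{vdv}, with two published results.
\begin{itemize}
\item If a family of laws is differentiable in quadratic mean (DQM), so is the family of laws of any statistic. Its score is the conditional expectation of the original score \cite{ly}, \cite[Section 25.5]{vdv}.
\item In a DQM model with i.i.d.\ observations, suppose a sequence of statistics converges in law under every local parameter. Then the limit laws are those of one randomized statistic in the limiting normal shift experiment \cite[Chapters 7 and 9]{vdv}.
\end{itemize}

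\begin{lemma}\label{path}
Let $I'>I(G,\sigma)$. There is a bounded function $f$ such that, with $dG_h\propto e^{-hf}dG$, the family $F_h=F_{G_h,\sigma e^h}$ is DQM at $h=0$ with Fisher information less than $I'$.
\end{lemma}
\begin{proof}
Take $\sigma=1$, and work in $L^2(F)$ with $F=F_0$. The law of $(\beta,X)$ is DQM with score $X-\beta-1-f(\beta)+Ef(\beta)$. So the information in $X$ is at most $\|s_0-E[f(\beta)|X]\|^2$, where $s_0=E[X-\beta-1|X]$. Let $u$ be the projection of $s_0$ on the orthogonal complement of $\{E[f(\beta)|X]:f\text{ bounded}\}$. It suffices to prove $\|u\|^2\le I(G,1)$.

Orthogonality gives $E[u(X)|\beta]=0$. Thus $H(b)=\int_b^\infty u(x)e^{-x}dx$ converges absolutely and vanishes for $G$-almost every $b$. Put $b_0=\inf\supp G$. On $(b_0,\infty)$ the function $H$ is locally absolutely continuous, so it vanishes at all support points there. Its derivative is zero almost everywhere on its zero set. Hence $u=0$ almost everywhere on $\supp G$.

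Consider a gap $(a,b)$ with $a$ finite; the remaining gap, if any, has no $F$-mass. We have $H(a)=H(b)=0$. This holds also when $a=b_0$, since $a$ is then an atom of $G$. On the gap, the density of $F$ is proportional to $e^{-x}$, so $u$ has conditional mean zero. The conditional law of $\beta$ given $X=x$ is the same for all $x$ in the gap, so $s_0(x)-x$ is constant there. Writing $\bar x$ for the conditional mean of $X$ in a gap, we obtain
\[
\|u\|^2=\int s_0u\,dF=\sum_{\rm gaps}\int_{\rm gap}(x-\bar x)\,u(x)\,dF(x)\le I(G,1)^{1/2}\|u\| .
\]
The last step is the Cauchy--Schwarz inequality, since the conditional variance in $(a,b)$ is $w(b-a)$.
\end{proof}

\begin{theorem}\label{upper}
Assume (i)--(iii). Every safe sequence $T$ of possibly randomized estimators satisfies
\[
\ARI(T;G,\sigma)\le\gamma\,\frac{I(G,\sigma)}{n-1+I(G,\sigma)}\qquad\text{for all }(G,\sigma).
\]
\end{theorem}
\begin{proof}
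By sufficiency, we may take $T_k$ to be a randomized function of $(\boldsymbol X,S)$. Write $\alpha=\ARI(T;G,\sigma)\ge0$. Fix $I'>I(G,\sigma)$ and the family of Lemma \ref{path}. Under $P_{t,u}$, let $S$ have scale $\sigma e^{t/\sqrt m}$, and independently let the $X_i$ be i.i.d.\ with law $F_{u/\sqrt m}$.

For $u\ge t$, the law $P_{t,u}$ is a mixture over the locations of laws (\ref{model}) with scale $\sigma e^{t/\sqrt m}$. Indeed, if $\sigma_1\le\sigma_2$, an exponential variable with scale $\sigma_2$ is distributed as one with scale $\sigma_1$ plus an independent summand. The summand is zero with probability $\sigma_1/\sigma_2$, and is otherwise exponential with scale $\sigma_2$. Safety therefore gives
\begin{equation}\label{mix}
\limsup_k\ m\,E_{t,u}L(T_k-\ln\sigma-t/\sqrt m)\le\begin{cases}1,&u>t,\\1-\alpha,&u=t.\end{cases}
\end{equation}
For $u=t$, draw the locations i.i.d.\ from $G_{t/\sqrt m}$, independently for each $k$. By Hoeffding's inequality and the Borel--Cantelli lemma, the resulting sequence almost surely has type $(G,\sigma)$. Fatou's lemma applied to $\RI(T_k)\ge0$ gives the second bound.

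Since $mL(x/\sqrt m)\to x^2$ locally uniformly and $L$ is bowl-shaped, $\sqrt m(T_k-\ln\sigma)$ is tight under $P_{0,0}$. Along a subsequence it converges jointly with the normalized scores. By Le Cam's third lemma it then converges under every $P_{t,u}$. The limit laws are those of a randomized statistic $T^*$ based on independent
\[
Y_0\sim N(t,1),\qquad Y_1\sim N\big(u,(n-1)/I'\big).
\]
The true limit experiment has less information about $u$, but it can be simulated from this one. By (\ref{mix}) and Fatou's lemma, $E(T^*-t)^2$ is at most $1$ for $u>t$ and at most $1-\alpha$ for $u=t$.

Put $\rho=I'/(n-1+I')$, $\nu=\sqrt\rho\,(u-t)$ and $b=t+\sqrt\rho\,\nu$. The variables
\[
\sqrt\rho\,(Y_1-Y_0)\sim N(\nu,1),\qquad(1-\rho)Y_0+\rho Y_1\sim N(b,1-\rho)
\]
are independent. Take a finite measure $\pi$ on $[0,\infty)$, and let $\Pi$ be the total mass of $\delta_0+\pi$. Give $b$ and $\nu$ the independent priors $N(0,v)$ and $(\delta_0+\pi)/\Pi$. By Brown's identity \cite{brown71}, the Bayes risk for $\nu$ is $1-\J(p_\pi)/\Pi$. Comparing the Bayes risk for $t=b-\sqrt\rho\,\nu$ with the average risk of $T^*$, we get
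\[
\frac{(1-\rho)v}{1-\rho+v}+\rho\Big(1-\frac{\J(p_\pi)}\Pi\Big)\le1-\frac\alpha\Pi .
\]
Letting $v\to\infty$ gives $\alpha\le\rho\,\J(p_\pi)$. Take the infimum over $\pi$ and let $I'\downarrow I(G,\sigma)$.
\end{proof}

\section{Dominating estimators that approach the bound}\label{s5}

Observations that fall in a gap are truncated exponential variables whose law does not involve the locations. We first use this fact for prescribed intervals, allowing for the possibility that they are not gaps. We then select the intervals from the data.

A \emph{design} $D$ consists of disjoint bounded intervals $B_j=(a_j,a_j+l_j)$, $j=1,\dots,\kappa$, with rational endpoints, and an integer $K\ge1$ with $\sum l_j\le e^{K-1}/(2K)$. Put $B=\bigcup B_j$ and
\[
I_D(G,\sigma)=\sum_jF_{G,\sigma}(B_j)\,w(l_j/\sigma).
\]
We say that $D$ \emph{suits} $(G,\sigma)$ if $G(B)=0$, $F_{G,\sigma}(B)\ge2/K$ and $\ln\sigma\le K-2$.

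Fix $D$, a feasible $\zeta\in\mathcal Z_A$, and a set $\mathcal A\subset\{1,\dots,k\}$. Let $N_j$ count the $i\in\mathcal A$ with $X_i\in B_j$. Put $N=\sum N_j$ and
\[
U=\sum_j\sum_{i\in\mathcal A:\,X_i\in B_j}(X_i-a_j),\qquad\mu(t)=e^t\sum_jN_jM(l_je^{-t}),
\]
\[
W(t)=\sum_jN_jw(l_je^{-t}),\qquad s(t)=\Big(\frac1m+\frac1{W(t)}\Big)^{1/2}.
\]
The formulas for $M$ and $w$ show that $M\le1$, $M'\le1/2$ and $w=M-lM'$. They also show that $w$ is increasing and Lipschitz, and that $lw'(l)/w(l)$ is bounded. Hence, when $N\ge k/K$, the function $\mu$ increases from $\mu(-\infty)=0$ with $\mu'=e^tW$. The functions $\ln\mu'$ and $\ln s$ are Lipschitz with an absolute constant, and
\begin{equation}\label{W}
ck\le W(t)\le k,\qquad m^{-1/2}\le s(t)\le Ck^{-1/2}\qquad(t\le K).
\end{equation}
If $N\ge k/K$ and $U\le\mu(K)$, define
\[
\hat\theta=\mu^{-1}(U),\qquad Y=\frac{\hat\theta-T_0}{s(\hat\theta)},\qquad h=\frac{\zeta(Y)}{m\,s(\hat\theta)} .
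\]
Otherwise set $Y=\infty$ and $h=0$, with the convention $Q\zeta(\infty)=0$. Our estimator is $T^D=T_0-h$.

\begin{lemma}\label{fixed}
Fix $D$ and $\zeta$, and let $k\to\infty$.
\begin{itemize}
\item[(1)] Uniformly in $\mathcal A$ and in all parameter values, $R(T^D)-R(T_0)\le o(k^{-4})e^{-d}$, with $d$ as in Lemma \ref{pair}.
\item[(2)] If $D$ suits $(G,\sigma)$, then along every sequence of type $(G,\sigma)$, uniformly over $|\mathcal A|\ge k-\sqrt k$,
\[
\RI(T^D)\to\gamma(\zeta)\,\frac{I_D(G,\sigma)}{n-1+I_D(G,\sigma)} .
\]
\end{itemize}
\end{lemma}
\begin{proof}
Put $\eta=T_0-\theta=\ln V+q_m$ and $\Delta=L(\eta-h)-L(\eta)$. Throughout, $k$ is large and constants depend only on $D,\zeta,L,n$. We write $O(k^{-\infty})$ for a term that is uniformly $O(k^{-j})$ for every $j$. Since $|h|\le Cm^{-1/2}$, the variable $|\Delta|$ is bounded by a function of $V$ with bounded second moment. An event of probability $p$ thus contributes at most $C\sqrt p$ to $E|\Delta|$.

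\textbf{Step 1: separated locations or large scale.} Suppose $d>1$. If $h\ne0$, then $Y<A$, so $\hat\theta\le T_0+1$ by (\ref{W}). It follows that $U\le Ne^{\hat\theta}\le3N\sigma V/m$. At least half the summands of $U$ are then at most $6\sigma V/m$. So at least $k/(2K\kappa)$ of the $X_i$ lie in one interval of that length. Their locations span at least $(k/(2K\kappa)-1)d\sigma$, which forces
\[
\max_iE_i+6V/m\ge ckd .
\]
This event has probability at most $Cke^{-ckd/2}$, and (1) follows when $d>1$.

It now suffices to prove $E\Delta\le o(k^{-4})$ uniformly. If $\theta>K-1$, then $P(X_i\in B)\le1/(2K)$ for each $i$. By Hoeffding's inequality, $P(N\ge k/K)$ is exponentially small. We may therefore assume $\theta\le K-1$.

\textbf{Step 2: linearization.} Condition on which $X_i$, $i\in\mathcal A$, fall in which intervals. We may assume $N\ge k/K$, since otherwise $\Delta=0$. Expectations in Steps 2--4 are conditional, and the bounds are uniform in the conditioning.

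Now $U/\sigma$ is a sum of $N$ independent variables. The one for $X_i\in B_j$ is standard exponential conditioned on $(b_i,l_j/\sigma)$, where $b_i=(\beta_i-a_j)_+/\sigma$. It has a log-concave density and uniformly bounded central moments of each order. Its mean and variance are
\begin{equation}\label{mv}
b_i+M(l_j/\sigma-b_i)\ge M(l_j/\sigma)+b_i/2,\qquad w(l_j/\sigma-b_i)=w(l_j/\sigma)+O(b_i).
\end{equation}
Define
\[
\xi=\frac{U-\mu(\theta)}{\mu'(\theta)},\qquad\tilde Y=\frac{\xi-\eta}{s(\theta)},\qquad\nu=\frac{E\xi}{s(\theta)},\qquad\rho=\frac1{m\,s(\theta)^2}=\frac{W(\theta)}{m+W(\theta)} .
\]
By (\ref{W}) and (\ref{mv}),
\begin{equation}\label{nu}
\rho\ge c,\qquad\nu\ge ck^{-1/2}\sum_ib_i\ge0 .
\end{equation}
The $j$-th absolute moments of $\eta$ and $\xi-E\xi$ are $O(k^{-j/2})$ for every $j$. So the event
\[
\Omega=\{|\eta|\le k^{-9/20},\ \xi\ge-k^{-2/5}\}
\]
has probability $1-O(k^{-\infty})$. The Lipschitz properties of $\ln\mu'$ and $\ln s$ give two cases on $\Omega$. If $\xi>k^{-2/5}$, both $Y$ and $\tilde Y$ exceed $ck^{1/10}$. If $\xi\le k^{-2/5}$, then $U\le\mu(K)$ and
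\begin{equation}\label{lin}
\hat\theta-\theta=\xi+O(k^{-4/5}),\qquad s(\hat\theta)/s(\theta)=1+O(k^{-2/5}),\qquad Y-\tilde Y=O(k^{-3/10}).
\end{equation}

\textbf{Step 3: the risk difference.} On $\Omega$ we have $m\eta=V-m+o(\sqrt m)$ by Lemma \ref{mrie}. Integrating $L'(t)=2t+O(t^2)$ between $\eta-h$ and $\eta$ gives
\[
m\Delta=-2(V-m)h+mh^2+o(1)\one(Y<A)\qquad\text{on }\Omega .
\]
Given $\boldsymbol X$, the function $h$ is bounded and Lipschitz in $\ln V$. Let $\hat\rho=1/(m\,s(\hat\theta)^2)\le1$, with $\hat\rho=0$ when $Y=\infty$. Integration by parts against the gamma density gives
\[
E[(V-m)h]=E[V\,\partial h/\partial V]=-E[\hat\rho\,\zeta'(Y)].
\]
Also $mh^2=\hat\rho\,\zeta(Y)^2$, and $\hat\rho=\rho+o(1)$ on $\Omega\cap\{Y<A\}$. Therefore
\begin{equation}\label{key}
mE\Delta=\rho\,EQ\zeta(Y)+o(1)P(Y<A)+O(k^{-\infty}).
\end{equation}

\textbf{Step 4: its sign.} Suppose the uniform bound $E\Delta\le o(k^{-4})$ fails. Then $E\Delta\ge ck^{-4}$ along some sequence of values of $k$, parameters and conditionings. By Lyapunov's theorem, we may pass to a subsequence on which $\nu\to\nu_\infty\in[0,\infty]$ and $\tilde Y-\nu$ tends in law to $N(0,v^2)$. Here $v>0$, because $\eta$ is independent of $\xi$ and $\rho\ge c$.

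Suppose first that $\nu_\infty<\infty$. Then $\sum b_i=O(\sqrt k)$ by (\ref{nu}). By (\ref{mv}), $\operatorname{Var}\xi=(1+o(1))/W(\theta)$, so $v=1$. Hence $Y$ tends in law to $Z+\nu_\infty$. The function $Q\zeta$ is bounded and is continuous except at $A$. So (\ref{key}) yields
\begin{equation}\label{lim}
mE\Delta=\rho\,EQ\zeta(Z+\nu_\infty)+o(1).
\end{equation}
By feasibility this is eventually negative, a contradiction.

Suppose next that $\nu_\infty=\infty$. Since $\zeta'(A-)<0$, there is $\lambda>0$ such that
\[
Q\zeta(y)\le-\lambda\one(y<A)+C\one(y\le A-4\lambda).
\]
Let $H$ be the distribution function of $\tilde Y$. By (\ref{key}) and the two cases of Step 2,
\[
mE\Delta\le-cH(A-\lambda)+CH(A-3\lambda)+O(k^{-\infty}).
\]
The density of $\eta$ is positive and log-concave. Convolutions and distribution functions of log-concave densities are log-concave \cite{prekopa}. Hence $H$ is positive and log-concave, so $H(y-2\lambda)/H(y)$ is nondecreasing in $y$. For fixed $x$ we eventually have $A-\lambda\le\nu-x$. Thus
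\[
\limsup\frac{H(A-3\lambda)}{H(A-\lambda)}\le\frac{\Phi(-(x+2\lambda)/v)}{\Phi(-x/v)} .
\]
The right side tends to zero as $x\to\infty$. So eventually $mE\Delta\le O(k^{-\infty})$, again a contradiction. Averaging over the conditioning proves (1).

\textbf{Step 5: proof of (2).} Take any sequence of sets with $|\mathcal A|\ge k-\sqrt k$. Eventually $\ln\sigma_k\le K-1$. The open set $B$ is disjoint from $\supp G$, so all $b_i$ vanish and $\nu=0$. Also $N_j/k\to F_{G,\sigma}(B_j)$ in probability. Hence $P(N\ge k/K)\to1$, and $\rho\to I_D/(n-1+I_D)$ in probability. The conditional mean of $m\Delta$ is bounded by (\ref{key}), and it satisfies (\ref{lim}) with $\nu_\infty=0$. Average over the conditioning and use $mR(T_0)\to1$.
\end{proof}

To select a design we need the following facts. The identity in the proof of (2) is the usual inversion formula of exponential deconvolution \cite{jongbloed}.

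\begin{lemma}\label{facts}
\begin{itemize}
\item[(1)] If $G_j\to G$ weakly and $\sigma_j\to\sigma>0$, then $F_{G_j,\sigma_j}\to F_{G,\sigma}$ in total variation, $I_D(G_j,\sigma_j)\to I_D(G,\sigma)$, and $\limsup I(G_j,\sigma_j)\le I(G,\sigma)$.
\item[(2)] If $I(G,\sigma)>0$ and $F_{G_j,\sigma_j}\to F_{G,\sigma}$ weakly, then $\limsup\sigma_j\le\sigma$. Two pairs with the same $F$ and with positive $I$ coincide.
\item[(3)] If $G(B)=0$, then $I_D(G,\sigma)\le I(G,\sigma)$. When $I(G,\sigma)$ is positive, it is the supremum of $I_D(G,\sigma)$ over the designs that suit $(G,\sigma)$ with both inequalities strict.
\end{itemize}
\end{lemma}
\begin{proof}
\textbf{(1)} The densities converge at every point that is not an atom of $G$, so Scheff\'e's theorem gives the first two claims. Each neighbourhood of a point of $\supp G$ eventually meets $\supp G_j$. Hence $\limsup\ell_{G_j}(x)\le\ell_G(x)$, except possibly at the countably many endpoints of gaps. Since $w$ is bounded, continuous and increasing, the reverse Fatou lemma gives the third claim.

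\textbf{(2)} For smooth $\chi$ with compact support, integration by parts gives
\[
\int\chi\,dG=\int(\chi-\sigma\chi')\,dF_{G,\sigma}.
\]
Take a nonzero $\chi\ge0$ supported in a gap of positive $F_{G,\sigma}$-mass. Then $\sigma\int\chi'dF_{G,\sigma}=\int\chi\,dF_{G,\sigma}>0$, while $\sigma_j\int\chi'dF_{G_j,\sigma_j}\le\int\chi\,dF_{G_j,\sigma_j}$. This proves the first claim. By symmetry, two pairs as described have the same scale. The identity then shows that they have the same $G$.

\textbf{(3)} Each $B_j$ lies in a gap, and $w$ is increasing. For the supremum, approximate finitely many gaps from inside by bounded rational intervals, and take $K$ large.
\end{proof}

We use sample splitting, together with the device of maximizing a semicontinuous functional over a confidence band (compare Donoho \cite{donoho}). Fix $\varepsilon\in(0,1)$ and an enumeration of the designs. Choose a uniformly random set $\mathcal P$ of $\lfloor\sqrt k\rfloor$ indices. Let $\hat F$ be the empirical distribution function of the $X_i$, $i\in\mathcal P$.

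Let $\mathcal C_k$ be the set of pairs $(G',\sigma')$ such that $\sigma'$ is rational, $G'$ consists of finitely many rational atoms with rational masses, and the distribution function of $F_{G',\sigma'}$ is at uniform distance less than $k^{-1/8}$ from $\hat F$. Define
\[
\bar\sigma=\sup_{\mathcal C_k}\sigma',\qquad\mathcal C_k'=\{(G',\sigma')\in\mathcal C_k:\sigma'>\bar\sigma/2\},\qquad\hat I=\sup_{\mathcal C_k'}I(G',\sigma').
\]
Let $\hat D$ be the first design $D$ that suits some $(G',\sigma')\in\mathcal C_k'$ with $I_D(G',\sigma')>(1-\varepsilon)\hat I$. If there is none, take the first design of the enumeration. All choices range over countable sets, so $\hat D$ is measurable.

\begin{lemma}\label{select}
Suppose $I=I(G,\sigma)>0$. There is a finite set of designs, each suiting $(G,\sigma)$ and satisfying $I_D(G,\sigma)\ge(1-\varepsilon)I$, which contains $\hat D$ with probability tending to one along every sequence of type $(G,\sigma)$.
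\end{lemma}
\begin{proof}
Realize the experiments for all $k$ on one probability space. Let $G_k$ be the empirical distribution of the locations indexed by $\mathcal P$. Hoeffding's inequality for sampling without replacement and the Borel--Cantelli lemma give $G_k\to G$ weakly, almost surely. Given $\mathcal P$, apply Hoeffding's inequality to $\hat F$ on a grid of quantiles of $F_{G_k,\sigma_k}$. It follows that almost surely $\|\hat F-F_{G_k,\sigma_k}\|_\infty<k^{-1/8}$ for all large $k$. Fix an outcome with these two properties.

Let $D$ suit $(G,\sigma)$ with strict inequalities. Then $G_k(B)=0$. Since $B$ has rational endpoints, we can approximate $G_k$ using rational atoms outside $B$. So for large $k$ the set $\mathcal C_k$ contains a pair suited by $D$, and these pairs can be chosen to converge to $(G,\sigma)$. Together with Lemma \ref{facts}(2), this gives $\bar\sigma\to\sigma$. These pairs therefore eventually lie in $\mathcal C_k'$. Parts (1) and (3) of that lemma give $\liminf\hat I\ge I$.

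For any sequence of pairs from $\mathcal C_k'$, the laws $F_{G',\sigma'}$ converge to $F_{G,\sigma}$, and the scales eventually lie in a compact subset of $(0,\infty)$. So the $G'$ are tight. Every limit pair has law $F_{G,\sigma}$. By Lemma \ref{facts}(2), it either equals $(G,\sigma)$ or has zero information. Lemma \ref{facts}(1) gives $\limsup\hat I\le I$. Thus $\hat I\to I$.

Fix $D^*$ suiting $(G,\sigma)$ with strict inequalities and with $I_{D^*}(G,\sigma)>(1-\varepsilon)I$. It eventually meets the selection criterion, so $\hat D$ eventually comes no later than $D^*$. Suppose a design $D$ is selected infinitely often, and take a limit of the corresponding pairs. Since $B$ is open, $D$ suits the limit pair, and there $I_D\ge(1-\varepsilon)I>0$. The limit pair has positive information, so it is $(G,\sigma)$. Only finitely many designs precede $D^*$, and the lemma follows.
\end{proof}

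\begin{theorem}\label{lower}
Assume (i)--(iii), and let $\varepsilon\in(0,1)$. There is a sequence $T=(T_k)$ of estimators, depending only on $n$, $L$ and $\varepsilon$, with the following properties.
\begin{itemize}
\item[(1)] $R(T_k)<R(T_0)$ for every $k$ for which (ii) holds and every $(\beta_1,\dots,\beta_k,\sigma)$.
\item[(2)] For every $(G,\sigma)$,
\[
\ARI(T;G,\sigma)\ge(1-\varepsilon)\,\gamma\,\frac{I(G,\sigma)}{n-1+I(G,\sigma)} .
\]
\end{itemize}
If $L$ is convex, $T_k$ can be taken to be a function of $(\boldsymbol X,S)$.
\end{theorem}
\begin{proof}
Since $\varepsilon$ is arbitrary, it suffices to obtain the factor $(1-\varepsilon)^3$. By Lemma \ref{dual}, choose a feasible $\zeta$ with $\gamma(\zeta)\ge(1-\varepsilon)\gamma$. Write $g=R(T_0)-R(T^{\rm pair})>0$, a function of the parameters. By Lemmas \ref{pair} and \ref{fixed}(1), each design $D$ has a threshold $k(D)$ such that
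\begin{equation}\label{absorb}
R(T^D)-R(T_0)\le\varepsilon g\qquad\text{for all }k\ge k(D),\text{ all }\mathcal A\text{ and all parameter values.}
\end{equation}
Let $T'$ be $T^{\hat D}$, computed with $\mathcal A=\mathcal P^c$, if $k\ge k(\hat D)$. Otherwise let $T'=T_0$. Independently of everything else, let $T_k$ be $T^{\rm pair}$ with probability $\varepsilon$ and $T'$ with probability $1-\varepsilon$.

Given $\mathcal P$ and $(X_i)_{i\in\mathcal P}$, the design is fixed, and the law of $S$ and the other $X_i$ is unchanged. So (\ref{absorb}) bounds the conditional excess risk of $T'$. Hence
\[
R(T_k)-R(T_0)\le-\varepsilon g+(1-\varepsilon)\varepsilon g=-\varepsilon^2g<0 .
\]
This proves (1), and also (2) when $I=I(G,\sigma)=0$.

Suppose $I>0$. The conditional relative improvement of $T'$ is always at least $-\varepsilon$, by (\ref{absorb}). On the event of Lemma \ref{select}, it is governed by Lemma \ref{fixed}(2) for finitely many designs. Along any sequence of type $(G,\sigma)$ we therefore have
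\[
\liminf\RI(T_k)\ge(1-\varepsilon)\,\gamma(\zeta)\,\frac{(1-\varepsilon)I}{n-1+(1-\varepsilon)I}\ge(1-\varepsilon)^3\,\gamma\,\frac I{n-1+I} .
\]

It remains to remove the randomization. The statistic $S_1/S$ has a known continuous law and is independent of $(\boldsymbol X,S)$, so it can generate all the random choices. If $L$ is convex, we may instead average over these choices, which cannot increase the risk.
\end{proof}

Theorems \ref{upper} and \ref{lower} together prove (\ref{main}). The following examples hold for both squared error and linex losses.

\begin{example}
If $G$ is degenerate, then $I=1$ and the supremum in (\ref{main}) is $\gamma/n$. If $G$ has two atoms of equal mass at distance $l\sigma$, then $I=1-l^2/\{2(e^l-1)\}>2/3$. For $n=2$, more than $20\%$ of the risk can then be removed in the limit, whatever $l$ is. The limiting improvement of $T_{\rm St}$ in the two-atom case is zero.
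\end{example}

\begin{example}
If $G$ is uniform on an interval of length $l\sigma$, then $I=(1-e^{-l})/l$. For $p$ slightly below $I$, the explicit estimator of Theorem \ref{thr}(2) achieves more than five sixths of the supremum, because $\gamma<3/5$.
\end{example}

\begin{example}
If $\supp G=\{0,l\sigma,2l\sigma,\dots\}$, then $I=w(l)>0$, and the whole improvement comes from bounded gaps. If $G$ is normal or exponential, then $I=0$, and no safe sequence guarantees a positive limiting improvement.
\end{example}

\section{Special sampling schemes}\label{s6}

The proofs use only (\ref{model}) and the decomposition of $S$ into independent gamma variables $S_i$. Each scheme below has this structure, with $n$ values observed from each population. Theorems \ref{thr}, \ref{upper} and \ref{lower} therefore hold for all three.

\subsection{Record values}
Let $Y_{i1}<\dots<Y_{in}$ be the first $n$ upper records from population $i$. Their increments are independent exponential variables with scale $\sigma$, independent of $Y_{i1}$. Take $X_i=Y_{i1}$ and $S_i=Y_{in}-Y_{i1}$. Here $\beta_i$ is the location itself.

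\subsection{Type-II censoring}
Suppose that $n'\ge n$ units from each population are tested, and that the first $n$ failure times $Y_{i1}<\dots<Y_{in}$ are observed. Take
\[
X_i=n'Y_{i1},\qquad S_i=\sum_{j=1}^n(Y_{ij}-Y_{i1})+(n'-n)(Y_{in}-Y_{i1}).
\]
The normalized spacings are independent exponential variables. So (\ref{model}) holds with $\beta_i$ equal to $n'$ times the location.

\subsection{Progressive Type-II censoring}
Suppose that $R_j$ randomly chosen survivors are withdrawn at the $j$-th failure, where the $R_j$ are fixed and $n'=n+\sum_jR_j$. Take $X_i=n'Y_{i1}$ and $S_i=\sum_j(R_j+1)(Y_{ij}-Y_{i1})$. Each spacing, multiplied by the number of units then on test, is exponential with scale $\sigma$ and independent of the past. Hence (\ref{model}) holds again.

\section{Conclusions}\label{s7}

For many exponential populations, the amount by which the MRIE of the entropy can be improved is determined by the gaps in the support of the locations. Formula (\ref{main}) gives the exact supremum of the guaranteed limiting improvement. It can be approached without knowledge of the gaps and with dominance retained for every $k$.

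The estimator of Theorem \ref{lower} establishes attainability, but its thresholds $k(D)$ are not explicit, and we do not claim that it is admissible. The estimators of Section \ref{s2} are in closed form. They are within a factor $5/6$ of the best possible when the support is a bounded interval and the threshold is suitably chosen. The constant $\gamma$ is characterized by (\ref{gamma}); we have not found a closed form for it.

\end{document}
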